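# Undetectable Training Data Is Unused Training Data: The Exact Limit of FDR-Controlled Benchmark Decontamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark that overlaps a model's training corpus can be filtered with false discovery rate (FDR) control. Existing power guarantees assume that a good detector is available. We determine when one exists, in a model where documents are long bags of examples from many independent tasks. The tasks, the bounded loss and the training algorithm are arbitrary.

We construct one detector that sees only the model's responses and a small random fraction of its corpus. It almost never flags a fresh document, yet it flags so many training documents that the model's performance could be reproduced from that many documents alone. This yields an exact asymptotic threshold. Suppose a fraction $\pi$ of the benchmark leaked, and the model is as accurate as the optimal learner given a fraction $1-\eta$ of the corpus. Then the infimum of the FDR levels at which full power can be guaranteed is

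$$\alpha^*(\eta)=\frac{\pi\eta}{1-\pi+\pi\eta}.$$

Detectors that score an item using only the model and the data distribution cannot reach this threshold, however they are fused. They can be powerless against learners with arbitrarily small $\eta$.

## 1 Introduction

Large language models (LLMs) are often evaluated on items that occur in their training data. One remedy is to keep only the items that a training data detector declares clean. Zhang et al. (2026) formulate this as multiple testing, with *contaminated* as the null hypothesis. Their method, FTD, fuses several detectors and seeks the largest power subject to FDR control.

However, their power theorem assumes that the detectors already give small p-values to almost all clean items, and they identify detector quality as their main limitation. How much evidence exists depends on the training algorithm, which the evaluator does not know. This leads to our question: *when can a benchmark be cleaned, whatever the training algorithm was?*

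Accurate learners are known to expose a constant fraction of their training data on certain hard problems. That suffices to accuse a model, but not to clean a benchmark. Every leaked item that escapes detection becomes a false discovery, so we need the exact fraction that can escape.

To find it, we introduce **PTD** (**P**eeling-based **T**raining **D**ata detection). PTD uses the *content* of documents known to be in the corpus. It compares the model's responses on an item with what those documents say about the same tasks. It flags the documents for which this comparison is atypical, then repeats the comparison with flagged and surviving documents counted separately. Once a round flags few documents, the survivors can be deleted without changing the model's performance.

- We prove that undetected documents are unused, for every learner, every task distribution of finite mean size and every bounded loss (Theorem 2).
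- We determine the exact FDR threshold for full power. PTD approaches it with finite-sample FDR control, and discarding data is an optimal way to evade detection (Theorems 1 and 3).
- We show that knowing part of the corpus can achieve what perfect knowledge of the data distribution cannot (Theorem 4).

## 2 Related Works

**Data Contamination.** Common detectors score an item by its loss or token probabilities (Yeom et al., 2018; Shi et al., 2024). Zhang et al. (2026) and Liu et al. (2026) calibrate such scores on known members to select clean items. Shihab et al. (2026) derive detection limits from the separation between clean and contaminated scores. In these works the separation is an input. We derive it from the model's accuracy.

**Tracing and Memorization.** Fingerprinting arguments show that accuracy forces leakage (Bun et al., 2014; Dwork et al., 2015). The closest results are those of Attias et al. (2024) and Voitovych et al. (2025). They construct convex problems on which the number of traceable examples is at least a constant times the sample complexity. Voitovych et al. ask for the exact tradeoff between traceable examples and risk. We answer that question asymptotically for a different class of problems: the constant is one, for every problem in the class. Their tracer is chosen together with the data distribution, and Haghifam et al. (2025) study attackers with independent samples from it. Theorem 4 shows that our conclusion is false for both kinds of attacker.

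Our data model follows the subpopulation models of Feldman (2020) and Brown et al. (2021), who show that memorization can be necessary. Attackers who know some members have been studied empirically (Nasr et al., 2019). Our proof uses the Poisson identity of Robbins (1956) and Chen (1975), the invertibility of thinning (Good and Toulmin, 1956), and a pigeonhole step familiar from regularity lemmas.

**FDR Control.** Our last stage adapts established ideas: conformal calibration (Bates et al., 2023), scores learned symmetrically from pooled data (Marandon et al., 2024), and estimation of the null proportion (Storey et al., 2004). Our contribution concerns power.

## 3 Problem Definitions

**Documents.** Let $\mathcal Z$ be a countable set of examples, such as strings. There are $d$ tasks. Task $j$ has an unknown nonnegative vector $\lambda_j=(\lambda_{jz})_{z\in\mathcal Z}$, which gives its frequency and its distribution of examples. Write $|\cdot|$ for the sum of entries. The $\lambda_j$ are i.i.d. from any law $\rho$ with $m:=\mathbb E|\lambda|<\infty$.

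Given $\lambda_{1:d}$, a *document* is an array of independent counts $X_{jz}\sim\mathrm{Poi}(\lambda_{jz}/n)$. The corpus consists of $n$ independent documents $X^1,\dots,X^n$. A *fresh* document is a further independent draw. With $L=d/n$, the mean document length is $mL$.

**Learners.** A learner is any randomized map from the corpus to responses $W=(W_1,\dots,W_d)\in\mathcal W^d$, where $\mathcal W$ is finite. It may know $\rho$ and be designed to evade detection. For example, a task can be a context and a response a next-token distribution at finite precision. A task can also be an entire classification problem, with a classifier as its response.

For a measurable loss $\ell(\lambda,w)\in[0,1]$, and a randomized rule $G$ from count vectors to responses, define

$$\mathrm{Err}_\ell(W)=\frac1d\sum_j\ell(\lambda_j,W_j),\qquad \mathrm{Risk}_\ell(G,t)=\mathbb E\,\ell(\lambda,G(K)),$$

where $\lambda\sim\rho$ and $K\sim\mathrm{Poi}(t\lambda)$. The *learning curve* $R(t)=\inf_G\mathrm{Risk}_\ell(G,t)$ is the best expected loss from a fraction $t$ of the corpus. A learner **wastes at most $\eta$** if

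$$\mathrm{Err}_\ell(W)\le R(1-\eta)+o_P(1).$$

**The benchmark.** After training, each corpus document is revealed to the evaluator independently with probability $\varepsilon\in(0,1)$. From the rest we draw, uniformly without replacement, $b_0$ contaminated items, $b$ calibration documents and $b$ validation documents. The evaluator also receives the last two groups. (On the exponentially unlikely event that too few documents remain, nothing is selected.)

The benchmark consists of the contaminated items $\mathcal D_{\rm con}$ and $b-b_0$ fresh documents $\mathcal D_{\rm clean}$, in random order. For a selected subset $\hat{\mathcal S}$, set

$$\mathrm{FDP}=\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm con}|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \mathrm{Power}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm clean}|}{|\mathcal D_{\rm clean}|\vee1}.$$

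**Asymptotics.** We let $n,L,b\to\infty$ with $b=o(n)$ and $b_0/b\to\pi\in(0,1)$. Both $L$ and $b$ may grow arbitrarily slowly. The objects $\mathcal Z,\mathcal W,\rho,\ell,\varepsilon$ stay fixed, while the learner may change with $n$.

## 4 Methods

PTD uses $n$, $d$, $\varepsilon$ and the target level $\alpha$. It does not know $\rho$, $\ell$, $\pi$ or the learner, and it needs no document that is known to be clean.

### 4.1 Document Profiles

Suppose a batch of known members has been divided into *flagged* and *surviving* documents. Let $a_j$ and $h_j$ be the count vectors of task $j$ in these two parts. An example $z$ of task $j$ has the *pattern* $(z,a_j,h_j,W_j)$. The set of patterns is countable, and $\mathbf e(\cdot)$ denotes the unit vector of a pattern. The *profile* of a document is its scaled histogram of patterns:

$$\Phi(X)=\frac1L\sum_{j,z}X_{jz}\,\mathbf e(z,a_j,h_j,W_j).\tag{1}$$

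Fresh documents have nearly identical profiles, so one fresh document can serve as an *anchor* for comparison.

### 4.2 PTD

Set $\delta=L^{-1/8}$ and $T=\lceil\log\min(L,b)\rceil$, where $L,b\ge2$.

**Stage 1: Batches and Anchors.** Let $\gamma_t=1-(1-\varepsilon)^{2^{-t}}$ for $t\ge1$. Form independent batches $J_1,J_2,\dots$, where $J_t$ contains each corpus document independently with probability $\gamma_t$. Since $\prod_t(1-\gamma_t)=1-\varepsilon$, the evaluator can do this by assigning each revealed document its batches, conditioned on there being at least one.

Pool the benchmark with the calibration documents. Draw $T$ anchors from the pool, uniformly without replacement.

**Stage 2: Peeling.** Run the following separately for each anchor $U$. Assign its examples independently and uniformly to parts $U_1,\dots,U_T$. Initially every document survives. In round $t=1,\dots,T$:

1. Build $\Phi_t$ by (1) from the current division of $J_t$.
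2. Draw an independent radius $\delta_t$ uniformly from $[\delta,2\delta]$.
3. Flag every document $X$ with $\|\Phi_t(X)-T\Phi_t(U_t)\|_2>\delta_t$, and every document in $J_t$.

Flags are permanent. The rule assigns a status to every document, although the evaluator computes it only for those it holds.

**Stage 3: FDR Control.** Score each anchor by the surviving fraction of the pool minus the surviving fraction of the validation set. Choose the highest score, breaking ties by order of drawing. For that anchor, let $x$ benchmark items and $y$ calibration documents survive. Output the surviving benchmark items if

$$(y+1)(b-x+1)\le\alpha\,x\,(b-y),\tag{2}$$

and output nothing otherwise.

### 4.3 Theoretical Guarantee

The analysis rests on three lemmas. Write $\bar\lambda=d^{-1}\sum_j|\lambda_j|$. With the counts of round $t$, let $\mu_t=d^{-1}\sum_{j,z}\lambda_{jz}\mathbf e(z,a_j,h_j,W_j)$.

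**Lemma 1 (Fresh profiles concentrate).** *Given $\lambda_{1:d}$ and the peeling run, an independent fresh document satisfies $\mathbb E\|\Phi_t(X)-\mu_t\|_2^2=\bar\lambda/L$. If the anchor is fresh, then with probability tending to one, $\|T\Phi_t(U_t)-\mu_t\|_2\le\delta^2$ for all $t\le T$.*

For $H\subseteq[n]$, put $\sigma=|H|/n$. Let $A_j$ and $B_j$ be the count vectors of task $j$ in the corpus outside and inside $H$, and let $K_j=A_j+B_j$. With $e_z$ the count vector of one example $z$, define

$$M_H=\frac1d\sum_{j,z}B_{jz}\,\mathbf e(z,A_j,B_j-e_z,W_j),\qquad F_H=\frac1d\sum_{j,z}\lambda_{jz}\,\mathbf e(z,A_j,B_j,W_j).$$

The first vector records how the model and the rest of the corpus look from an example in $H$. The second records how they look from a fresh example. The *imbalance* of $H$ is $\Gamma(H)=\|M_H-\sigma F_H\|_1$.

**Lemma 2 (Balanced documents are unused).** *There are rules $G_H$, depending on the corpus and $W$ but not on the loss, with the following property. For every $\ell$ and every fixed $\Lambda>0$, uniformly in $H$,*

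$$|\mathrm{Err}_\ell(W)-\mathrm{Risk}_\ell(G_H,1-\sigma)|\le\tfrac12e^\Lambda\Gamma(H)+\mathbb P(|\lambda|>\Lambda)+o_P(1).$$

**Lemma 3 (Imbalance forces progress).** *Run Stage 2 with a fresh anchor. Let $H_t$ index the corpus documents that survive $t$ rounds, and let $\sigma_t=|H_t|/n$. For each fixed $t$,*

$$\Gamma(H_{t-1})\le2m(\sigma_{t-1}-\sigma_t)+o_P(1).$$

The lemmas are proved in Appendix A, and the following theorems in Appendix B.

**Theorem 1 (FDR Control of PTD).** *For every learner and all sample sizes, $\mathrm{FDR}\le\alpha$.*

**Theorem 2 (Undetected Data Is Unused).** *For any learner, run Stage 2 with a fresh anchor, and let $\varphi$ be the flagged fraction of the corpus. Another fresh document is flagged with probability $o(1)$. Moreover, there is a data-dependent rule $G$ such that, for every loss $\ell$,*

$$\mathrm{Err}_\ell(W)=\mathrm{Risk}_\ell(G,\varphi)+o_P(1).$$

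*In particular, $\mathrm{Err}_\ell(W)\ge R(\varphi)-o_P(1)$.*

The same $G$ serves all losses. It reproduces the joint distribution of truth and response across tasks, using only as much data as was flagged.

**Theorem 3 (Exact Threshold).** *Suppose $R$ is strictly decreasing on $[0,1]$, and let $\eta\in[0,1)$.*

*(a) Let $\alpha>\alpha^*(\eta)$. Take $\varepsilon$ small enough that $\eta'=\eta/(1-\varepsilon)<1$ and $\alpha>\alpha^*(\eta')$. Against every learner that wastes at most $\eta$, PTD satisfies*

$$\mathrm{Power}\to1,\qquad \mathrm{FDP}\le\alpha^*(\eta')+o_P(1).$$

*(b) Let $\alpha<\alpha^*(\eta)$. There is a learner that wastes at most $\eta$ against which every procedure with $\mathrm{FDR}\le\alpha$ satisfies*

$$\limsup\mathrm{Power}\le\alpha/\alpha^*(\eta)<1.$$

*This holds for every $\varepsilon$, even if the procedure also knows $\lambda_{1:d}$ and the learner.*

**Remark 1.** Part (a) extends to unbounded nonnegative losses with finite $R$, such as cross-entropy. Since $\mathcal W$ is finite, the learning curves of $\min(\ell,C)$ increase pointwise to $R$ as $C\to\infty$. Theorem 2 for these truncated losses gives $\varphi\ge1-\eta-o_P(1)$, which is the only use of the loss in the proof.

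## 5 The Analysis and Application of PTD

### 5.1 Why Detector Fusion Is Not Enough

Theorem 3 uses known members as evidence about individual tasks. Knowledge of the distribution cannot replace them.

**Theorem 4 (Failure of Per-Item Detectors).** *For every $\eta\in(0,1)$, there are a law $\rho$, a loss with strictly decreasing $R$, and a learner that wastes at most $\eta$, with the following property. Let a procedure see $\lambda_{1:d}$, $W$, the benchmark and $r$ other uniformly drawn corpus documents, where $Lb(b+r)=o(n)$. Then*

$$\mathrm{FDR}\ge\pi\cdot\mathrm{Power}-o(1).$$

Tossing a coin to keep all of the benchmark or none of it achieves the same tradeoff. The theorem covers FTD with any detectors computed from the item and the model's responses. Its reference score distributions may be known exactly given $\lambda_{1:d}$ and $W$, or estimated from the $r$ documents.

For any $r=o(n)$, the condition holds when $L$ and $b$ grow slowly enough. Theorem 3 therefore cannot hold in general with a sublinear sample of known members.

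### 5.2 When Perplexity Is Enough

For Dirichlet-type priors, a simple detector attains the bound of Theorem 2. The reason is the linearity of conjugate posterior means (Diaconis and Ylvisaker, 1979).

**Proposition 1.** *Let $\mathcal Z$ be finite, and let the $\lambda_z$ be independent Gamma variables with shapes $\kappa_z$ and common rate $\beta$. Let $\ell(\lambda,w)=\sum_z\lambda_zc(z,w)$, where $0\le c<\infty$. Flag $X$ when*

$$L^{-1}\sum_{j,z}X_{jz}c(z,W_j)<\mathrm{Err}_\ell(W)-\delta.$$

*For every learner, a fresh document is flagged with probability $o(1)$, and the flagged fraction $\varphi$ of the corpus satisfies $\mathrm{Err}_\ell(W)\ge R(\varphi)-o_P(1)$.*

With $c(z,w)=-\log w(z)$, this detector compares a document's log-loss with the test log-loss. Theorem 4 and Proposition 1 are proved in Appendix C.

### 5.3 Reliable Evaluation

**Corollary 1.** *Under Theorem 3(a), the averages over $\hat{\mathcal S}$ and $\mathcal D_{\rm clean}$ differ by at most $\alpha^*(\eta')+o_P(1)$, simultaneously for all item scores in $[0,1]$.*

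*Proof.* The total variation distance between the uniform distributions on the two sets is the larger of the FDP and the fraction of clean items discarded. ∎

Filtering thus preserves the order of any two models whose clean-item scores differ by more than $2\alpha^*(\eta')$ plus a fixed margin. At $\pi=1/2$ and $\alpha=0.15$, values used by Zhang et al. (2026), the critical waste is $\eta=3/17$.

## 6 Conclusion

For long documents drawn from independent tasks, the fraction of its corpus that a learner can hide equals the fraction that it wastes. The learning curve therefore determines how well a benchmark can be cleaned. Reaching this limit requires, in general, a detector that uses the content of known training documents.

## 7 Limitations

The power results are asymptotic, with no rate in the document length, and we report no experiments. They assume independent tasks and Poisson documents, so they do not describe how a neural network generalizes across tasks. Benchmark items follow the corpus distribution, and known members form a uniform sample of the corpus. Theorem 1 needs only this sampling scheme. Finally, Corollary 1 concerns the trained model's score on clean items, which may differ from its score had the leak never occurred.

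## A Appendix A

### A.1 Proof of Lemma 1

The coordinates of $L\Phi_t(X)$ are Poisson, with mean vector $L\mu_t$ and total variance $L\bar\lambda$. This gives the first claim.

Given $\lambda_{1:d}$, the parts of a fresh anchor are independent Poisson arrays. The map $\Phi_t$ involves only $U_1,\dots,U_{t-1}$ among them. Hence $\mathbb E\|T\Phi_t(U_t)-\mu_t\|_2^2=Tm/L$. By Chebyshev's inequality and a union bound, the second claim fails with probability at most $T^2m/(L\delta^4)=T^2mL^{-1/2}\to0$. ∎

### A.2 Proof of Lemma 2

Let $N_H(a,h)$ be the fraction of tasks with $(A_j,B_j)=(a,h)$. Let $Q_H(\cdot\mid a,h)$ be the empirical distribution of their responses, taken to be uniform if there are none. The rule $G_H$ responds to counts $a$ by sampling from $Q_H(\cdot\mid a,0)$.

**Step 1: Reduction to one task.** Hold $Q=Q_H$ and $\sigma$ fixed. Draw $\lambda\sim\rho$, then independent $A\sim\mathrm{Poi}((1-\sigma)\lambda)$ and $B\sim\mathrm{Poi}(\sigma\lambda)$, and then $\hat W\sim Q(\cdot\mid A,B)$. Put $K=A+B$ and

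$$p(a,h)=\mathbb P(A=a,B=h),\qquad q(z,a,h)=\mathbb E[\lambda_z\mathbf 1\{A=a,B=h\}].$$

The Poisson formula gives $(h_z+1)p(a,h+e_z)=\sigma q(z,a,h)$. The analogues of $M_H$ and $F_H$ for this task are therefore

$$M^\circ(z,a,h,w)=\sigma q(z,a,h)Q(w\mid a,h+e_z),\qquad F^\circ(z,a,h,w)=q(z,a,h)Q(w\mid a,h).$$

We claim that, uniformly in $H$,

$$|\mathrm{Err}_\ell(W)-\mathbb E\ell(\lambda,\hat W)|+\|M_H-M^\circ\|_1+\|F_H-F^\circ\|_1=o_P(1).\tag{3}$$

For fixed $H$, the pairs $(A_j,B_j)$ are i.i.d. with law $p$. Since $d/n\to\infty$, Hoeffding's inequality survives a union bound over all $2^n$ sets. For each $(a,h)$,

$$\sup_H|N_H(a,h)-p(a,h)|=o_P(1).\tag{4}$$

Given the corpus and $W$, the $\lambda_j$ are independent, with the posterior laws of $\lambda$ given $K=K_j$. For integrable $f$, write $\bar f(k)=\mathbb E[f(\lambda)\mid K=k]$. For each $(a,h,w)$,

$$\sup_H\Big|\frac1d\sum_j\big(f(\lambda_j)-\bar f(K_j)\big)\mathbf 1\{A_j=a,B_j=h,W_j=w\}\Big|=o_P(1).\tag{5}$$

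For bounded $f$, this follows from the same argument applied conditionally. Replacing $f$ by a bounded truncation $f'$ changes the supremum by a variable of mean at most $2\mathbb E|f-f'|$, which proves the general case.

Apply (4), and (5) with $f=\lambda_z$ and $f=\ell(\cdot,w)$. Each coordinate of $M_H-M^\circ$ and $F_H-F^\circ$ tends to zero uniformly in $H$. So does the contribution of each $(a,h,w)$ to the difference of losses.

It remains to control the tails. For a finite set $E$ of pairs $(z,k)$, call a pattern *outside $E$* if $(z,a+h)\notin E$. All but finitely many patterns are outside $E$. For every $H$, their mass under $M_H+F_H$ is at most

$$Y(E)=\frac1d\sum_{j,z}\Big[K_{jz}\mathbf 1\{(z,K_j-e_z)\notin E\}+\lambda_{jz}\mathbf 1\{(z,K_j)\notin E\}\Big].\tag{6}$$

By the Poisson formula, $\mathbb EY(E)=2\tau(E)$, where $\tau(E)=\mathbb E\sum_z\lambda_z\mathbf 1\{(z,K)\notin E\}$. Their mass under $M^\circ+F^\circ$ is at most $2\tau(E)$. Since $m<\infty$, we can make $\tau(E)$ arbitrarily small.

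For the losses, the tails are bounded by the empirical and true probabilities that $K$ lies outside a large finite set. Neither depends on $H$. This proves (3).

**Step 2: Deleting the examples in $H$.** Given $\lambda$, write $B=B(\sigma)$ for a Poisson process $B(s)$ of rate $\lambda$, independent of $A$. The total variation distance between $Q(\cdot\mid A,B)$ and $Q(\cdot\mid A,0)$ is at most the sum of the changes at the jumps. Put

$$D_z(a,h)=\mathrm{TV}\big(Q(\cdot\mid a,h+e_z),Q(\cdot\mid a,h)\big).$$

The conditional expectation of that sum is

$$\int_0^\sigma\sum_z\lambda_z\mathbb E[D_z(A,B(s))\mid\lambda]\,ds\le e^{|\lambda|}\sigma\sum_z\lambda_z\mathbb E[D_z(A,B)\mid\lambda],$$

because $\mathbb P(B(s)=h\mid\lambda)\le e^{|\lambda|}\mathbb P(B=h\mid\lambda)$ for $s\le\sigma$. Use this bound when $|\lambda|\le\Lambda$, and the bound $1$ otherwise. Then

$$|\mathbb E\ell(\lambda,\hat W)-\mathrm{Risk}_\ell(G_H,1-\sigma)|\le\mathbb P(|\lambda|>\Lambda)+e^\Lambda\sigma\sum_{z,a,h}q(z,a,h)D_z(a,h).$$

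The last term equals $\tfrac12e^\Lambda\|M^\circ-\sigma F^\circ\|_1$. Now apply (3). ∎

### A.3 Proof of Lemma 3

Write $H=H_{t-1}$ and $\gamma=\gamma_t$. For $i\in H$, define the profile computed from the whole corpus,

$$\Psi^i=\frac1L\sum_{j,z}X^i_{jz}\,\mathbf e(z,A_j,B_j-e_z,W_j),\qquad\text{so that}\quad M_H=\frac1n\sum_{i\in H}\Psi^i.$$

Let $\mathcal T$ be the Markov operator on patterns that fixes $z,w$ and keeps each example counted by $a$ or $h$ independently with probability $\gamma$. Let $\Phi^i$ be $\Phi_t(X^i)$ computed from $J_t\setminus\{i\}$. For $i\in H_t$ we have $i\notin J_t$, so $\Phi^i=\Phi_t(X^i)$.

**Step 1: The batch shows a thinned profile.** We claim that

$$\frac1n\sum_{i\in H}\|\Phi^i-\mathcal T\Psi^i\|_2+\|\mu_t-\mathcal TF_H\|_2=o_P(1).\tag{7}$$

Fix $\Lambda$. Call task $j$ *regular* if $|\lambda_j|,|K_j|\le\Lambda$ and no corpus document contains two of its examples. Dropping the other tasks changes the left side of (7) by at most $2d^{-1}\sum_{j\text{ irregular}}(|K_j|+|\lambda_j|)$. Given $K_j$, the examples fall in independent uniform documents. The expected change is thus at most

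$$2\,\mathbb E\big[(|K|+|\lambda|)\mathbf 1\{|K|\vee|\lambda|>\Lambda\}\big]+4\Lambda^3/n.$$

This vanishes as $n\to\infty$ and then $\Lambda\to\infty$. So we may restrict all sums in (7) to regular tasks.

Condition on $\lambda_{1:d}$, the corpus, $W$ and the earlier rounds. The batch $J_t$ is independent of these. The examples of a regular task lie in distinct documents, so $\Phi^i$ and $\mu_t$ have conditional means $\mathcal T\Psi^i$ and $\mathcal TF_H$.

The vector $L\Phi^i$ is a sum of at most $|X^i|$ random unit vectors. Two of them are independent unless another corpus document contains both tasks. Each contributing covariance has trace at most one. Counting these pairs and averaging over the corpus gives

$$\mathbb E\big[\mathbf 1\{i\in H\}\|\Phi^i-\mathcal T\Psi^i\|_2^2\big]\le L^{-2}\big(mL+d^2n(\Lambda/n)^4\big)=\frac mL+\frac{\Lambda^4}n.$$

Similarly, $d\mu_t$ is a sum of at most $d$ vectors of norm at most $\Lambda$. Two are independent unless their tasks share a document. Hence

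$$\mathbb E\|\mu_t-\mathcal TF_H\|_2^2\le d^{-2}\Lambda^2\big(d+d^2n(\Lambda/n)^2\big)=\frac{\Lambda^2}d+\frac{\Lambda^4}n.$$

This proves (7).

By Lemma 1, with probability tending to one, every $i\in H_t$ has $\|\Phi^i-\mu_t\|_2\le2\delta+\delta^2$. Therefore

$$\Delta:=\frac1n\sum_{i\in H_t}(\Psi^i-F_H)\quad\text{satisfies}\quad\|\mathcal T\Delta\|_2=o_P(1).\tag{8}$$

**Step 2: Thinning is injective on summable vectors.** Suppose $\mathcal T\xi=0$. Fix $z,w$, and write $k=(a,h)$. Consider the generating function $g(s)=\sum_k\xi(z,k,w)s^k$, where all coordinates of $s$ lie in $[0,1]$. The generating function of $\mathcal T\xi$ is $g(1-\gamma+\gamma s)$. So $g$ vanishes whenever all coordinates are at least $1-\gamma$.

For fixed $s$, the function $u\mapsto g(1-u(1-s))$ is analytic on the complex disc $|u-1|<1$. Indeed, all its arguments have modulus at most one there, so the series converges uniformly. It vanishes on $(0,\gamma]$, and hence at $u=1$. Thus $g(s)=0$ for all $s$. Taking $s$ with finite support shows that every coefficient is zero.

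**Step 3: Undoing the thinning.** Choose finite sets $E_0=\varnothing,E_1,\dots$ with $\tau(E_k)\le m4^{-k}$. Let $\mathcal K_C$ be the set of vectors whose absolute mass outside $E_k$ is at most $C2^{-k}$ for every $k$. This set is compact in $\|\cdot\|_1$.

Coordinatewise, $\Delta$ is bounded in absolute value by $M_H+F_H$. By (6) and Markov's inequality, $\Delta\in\mathcal K_C$ with probability at least $1-4m/C$. For $\zeta>0$, Step 2 and compactness bound $\|\mathcal T\xi\|_2$ away from zero on $\{\xi\in\mathcal K_C:\|\xi\|_1\ge\zeta\}$. That bound does not depend on $n$. Since $C$ is arbitrary, (8) gives $\|\Delta\|_1=o_P(1)$.

Finally,

$$M_H-\sigma_{t-1}F_H=\Delta+\frac1n\sum_{i\in H\setminus H_t}(\Psi^i-F_H).$$

Here $\|F_H\|_1=\bar\lambda=m+o_P(1)$ and $\|\Psi^i\|_1=|X^i|/L$. Also,

$$\mathbb E\,\frac1n\sum_{i=1}^n\big||X^i|/L-m\big|\le\sqrt{m/L}+\mathbb E|\bar\lambda-m|\to0.$$

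Taking norms proves the lemma. ∎

## B Appendix B

### B.1 Proof of Theorem 1

Condition on everything except which $b_0$ of the $b_0+b$ pooled corpus documents belong to the benchmark. This subset is uniform. The survivors are already determined, because the choice of anchor treats the pool symmetrically.

Let $v$ contaminated items survive. The table $(v,b_0-v;\,y,b-y)$ has fixed margins, and its probability is proportional to $1/(v!\,(b_0-v)!\,y!\,(b-y)!)$. Since $b-x\ge b_0-v$, rule (2) gives

$$\mathrm{FDP}\le\alpha\,\frac{v(b-y)}{(y+1)(b_0-v+1)}.$$

Multiply the probability of a table by this fraction. The result is either zero or the probability of $(v-1,b_0-v+1;\,y+1,b-y-1)$. These tables are distinct and have the same margins, so the fraction has expectation at most one. ∎

### B.2 Proof of Theorem 2

By Lemma 1, with probability $1-o(1)$, both $\Phi_t(X)$ and $T\Phi_t(U_t)$ are within $\delta^2$ of $\mu_t$ in every round. Since $2\delta^2<\delta$ eventually, a fresh $X$ then survives.

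Let $H$ minimize $\Gamma$ among $H_0,\dots,H_{T-1}$. For any fixed $T_0$, some $t\le T_0$ has $\sigma_{t-1}-\sigma_t\le1/T_0$. Lemma 3, applied to these finitely many rounds, gives $\Gamma(H)\le2m/T_0+o_P(1)$. Hence $\Gamma(H)=o_P(1)$.

Lemma 2 holds uniformly over sets, so it applies to this random $H$. Letting $\Lambda\to\infty$ gives

$$\mathrm{Err}_\ell(W)=\mathrm{Risk}_\ell(G_H,1-\sigma)+o_P(1).$$

Because $H\supseteq H_T$, we have $1-\sigma\le\varphi$. Let $G$ keep each example with probability $(1-\sigma)/\varphi$ and then apply $G_H$. (If $\varphi=0$, take $G=G_H$.) Then $\mathrm{Risk}_\ell(G,\varphi)=\mathrm{Risk}_\ell(G_H,1-\sigma)$. ∎

### B.3 Proof of Theorem 3

**Part (a).** For anchor $u$, let $c_u$ be the conditional probability that a new fresh document survives. Let $s_u$ be the surviving fraction of the unrevealed corpus documents.

*Some anchor is good.* With probability tending to one, some anchor is clean. The first such anchor $u^*$ is chosen independently of its content, so Theorem 2 applies. It gives $c_{u^*}=1-o_P(1)$ and $R(\varphi)\le R(1-\eta)+o_P(1)$. Strict monotonicity implies $\varphi\ge1-\eta-o_P(1)$. The unrevealed fraction of the corpus tends to $1-\varepsilon$, so $s_{u^*}\le\eta'+o_P(1)$.

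*Every anchor keeps almost all fresh documents or almost none.* For any anchor, the distance $D_t=\|T\Phi_t(U_t)-\mu_t\|_2$ is independent of $\delta_t$. With probability at least $1-2T^2\delta$, we have $|D_t-\delta_t|>\delta^2$ for all rounds and anchors.

On this event, consider a fresh document whose profile is within $\delta^2$ of $\mu_t$ in every round. It survives exactly when $D_t<\delta_t$ for all $t$, a condition that does not involve the document. Lemma 1 then gives

$$\max_u\min(c_u,1-c_u)\le T\bar\lambda L^{-1/2}=o_P(1).\tag{9}$$

*The chosen anchor is good.* Condition on $\lambda_{1:d}$, the corpus, $W$, the batches and all peeling runs. Apart from the anchors, the clean items are independent fresh documents, and the other three groups are uniform samples of unrevealed documents. Apply Chebyshev's inequality and a union bound, using $T/b\to0$. Uniformly in $u$ and up to $o_P(1)$, the surviving fraction is $c_u$ among clean items and $s_u$ in each other group.

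The score of $u$ is therefore $\tfrac12(1-\pi)(c_u-s_u)+o_P(1)$. Comparing with $u^*$, the chosen anchor has values $c,s$ with $c-s\ge1-\eta'-o_P(1)$. Since $\eta'<1$, (9) forces $c=1-o_P(1)$. Also $s\le\eta'+o_P(1)$.

Thus $y/b=s+o_P(1)$ and $x/b=1-\pi+\pi s+o_P(1)$, which gives

$$\frac{(y+1)(b-x+1)}{x(b-y)}=\frac{\pi s}{1-\pi+\pi s}+o_P(1)\le\alpha^*(\eta')+o_P(1).$$

So (2) holds with probability tending to one. The power tends to one, and the FDP is $\alpha^*(s)+o_P(1)$.

**Part (b).** Let the learner keep the first $\lfloor(1-\eta)n\rfloor$ documents and apply to each task a rule attaining $R(1-\eta)$. Rounding changes the law of a task and its counts by at most $m/n$ in total variation. By the law of large numbers, the loss converges to $R(1-\eta)$.

Give the procedure, in addition, $\lambda_{1:d}$, the kept documents, their positions in the benchmark, and the number $D$ of contaminated items that were discarded. Those $D$ items and the $b-b_0$ clean items are conditionally i.i.d. documents in random order. Given all the procedure's information, every benchmark item is therefore contaminated with probability at least $D/(D+b-b_0)$.

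Since $D/b\to\pi\eta$ in probability,

$$\mathrm{FDR}\ge\alpha^*(\eta)\,\mathbb P(\hat{\mathcal S}\ne\varnothing)-o(1)\ge\alpha^*(\eta)\,\mathrm{Power}-o(1).\qquad∎$$

## C Appendix C

### C.1 Proof of Theorem 4

Fix an integer $k\ge1$ and set $\Lambda=(k!)^{1/k}$. For $N\sim\mathrm{Poi}(\Lambda)$, this choice gives $\mathbb P(N=0)=\mathbb P(N=k)$.

Each task is a uniform bit $\theta$, and $\lambda=\Lambda e_\theta$. A response is a bit or an abstention. The loss is $0$ for the right bit, $1$ for the wrong bit and $1/2$ for abstaining. Thus $R(t)=e^{-t\Lambda}/2$.

The learner reports the bit if the task occurs between $1$ and $k$ times in the corpus, and otherwise abstains. The AM–GM inequality gives $\Lambda\le(k+1)/2$, so

$$\mathbb P(N>k)\le\mathbb P(N=k)\sum_{i\ge1}2^{-i}=e^{-\Lambda}.$$

The limiting loss is therefore at most $e^{-\Lambda}=R(1-(\log2)/\Lambda)$. For large $k$, the learner wastes at most $\eta$.

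Fix $\lambda_{1:d}$ and the contaminated positions. We compare the procedure's observations with those obtained when all benchmark items are fresh. In both experiments the tasks are independent, and the observed documents have the same law. Only the conditional law of $W$ differs.

For one task, let $I\sim\mathrm{Poi}(u)$ and $I'\sim\mathrm{Poi}(u')$ count its examples in the contaminated positions and in the $r$ known members. Here $u=\Lambda b_0/n$ and $u'=\Lambda r/n$. Define

$$g_i(s)=\mathbb P\big(1\le i+\mathrm{Poi}(\Lambda-s)\le k\big).$$

The conditional probabilities of answering are $g_{I+I'}(u+u')$ in the first experiment and $g_{I'}(u')$ in the second.

We have $g_i'=g_i-g_{i+1}$, so $|g_i'|\le1$ and $|g_i''|\le2$. Our choice of $\Lambda$ gives $g_0(0)=g_1(0)$, and hence $g_0'(0)=0$. The expected absolute difference of the two probabilities splits as follows.

| Case | Probability at most | Difference at most |
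|---|---|---|
| $I=I'=0$ | $1$ | $2u(u+u')$ |
| $I=0,\ I'\ge1$ | $u'$ | $u$ |
| $I=1,\ I'=0$ | $u$ | $u+2u'$ |
| otherwise | $u^2+uu'$ | $1$ |

The total is at most $6u(u+u')$. Summing over tasks, the experiments are within total variation distance $6\Lambda^2Lb(b+r)/n=o(1)$.

In the second experiment, the observations are independent of the uniformly random contaminated positions. There, $\mathrm{FDR}=(b_0/b)\,\mathbb P(\hat{\mathcal S}\ne\varnothing)\ge(b_0/b)\,\mathrm{Power}$. The claim follows. ∎

### C.2 Proof of Proposition 1

A fresh document's score has conditional mean $\mathrm{Err}_\ell(W)$ and variance $O(\bar\lambda/L)$. Chebyshev's inequality gives the first claim.

Let $H$ index the unflagged corpus documents, and regard $c$ as a function of the pattern. Then $\langle F_H,c\rangle=\mathrm{Err}_\ell(W)$ and $\langle M_H,c\rangle\ge\sigma(\mathrm{Err}_\ell(W)-\delta)$.

In the notation of Appendix A.2, put $\mathcal E=\mathbb E\ell(\lambda,\hat W)=\langle F^\circ,c\rangle$. The two norm bounds in (3) give

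$$\mathcal E=\mathrm{Err}_\ell(W)+o_P(1),\qquad \mathbb E\sum_zB_zc(z,\hat W)\ge\sigma\mathcal E-o_P(1).$$

Conjugacy gives $(\beta+1)\mathbb E[\lambda_z\mid A,B]=\kappa_z+A_z+B_z$ and $(\beta+1-\sigma)\mathbb E[\lambda_z\mid A]=\kappa_z+A_z$. Consequently,

$$(\beta+1-\sigma)\,\mathcal E\ge\mathbb E\sum_z(\kappa_z+A_z)c(z,\hat W)-o_P(1)\ge(\beta+1-\sigma)R(1-\sigma)-o_P(1).$$

The last step replaces $\hat W$ by the best response given $A$. Since $\varphi=1-\sigma$, the proof is complete. ∎
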